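# Consensus-Based Retraining Provably Converges to the Bayes Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based retraining refits a model on the samples whose noisy label agrees with the model's own predicted label. In experiments it does much better than retraining on all predicted labels. We prove that repeating it on the same data with the cross-entropy loss, after dithering the agreement test once, converges to the Bayes classifier. The theorem covers any number of classes, any convex class of Lipschitz models, any distribution made of well-connected clusters, and sample-dependent noise rates arbitrarily close to pure noise. For separated classes the error decays as $1/n$, up to logarithms.

The initial model only has to beat every classifier that gets a whole cluster wrong, and this threshold is sharp for statistical query algorithms. In the same model of computation, procedures that discard the given labels, such as full retraining, can need exponential resources to improve on the initial model. Without dither, consensus-based retraining converges in the Gaussian mixture model of Das et al., but it can stall in general.

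## 1. Introduction

Suppose that a classifier has been trained on samples $x_i$ with noisy labels $\hat y_i$, and let $\tilde y_i$ be the hard label it predicts for $x_i$. Das et al. (2025) consider two ways to reuse these predictions.

- (i) **Full retraining** fits a new model to all pairs $(x_i,\tilde y_i)$.
- (ii) **Consensus-based retraining** fits it only to the pairs with $\tilde y_i=\hat y_i$.

They prove that one round of full retraining can improve an averaging classifier on a Gaussian mixture with uniformly flipped labels. Their largest empirical gains, however, come from consensus-based retraining, with nonlinear models, many classes and the cross-entropy loss. They leave open the analysis of this method and the case of non-uniform noise.

It is not evident that consensus should help, since the model already predicts every label that is kept. The information lies in *which* samples are kept. More samples survive where the model is right than where it is wrong. So wherever the decision boundary cuts through a class, the correct side is denser, and the next fit pushes the boundary into the wrong side. If the class is connected, a model cannot be partly wrong on it without making such a cut. This suggests that the errors should keep shrinking until none are left.

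We prove that they do, after one small change. In the binary case, the change is to add logistic noise, drawn once, to each training logit before taking its sign. We call this *dithering*.

Our **main contributions** are the following.

**(a)** We prove a finite-sample convergence theorem for dithered consensus-based retraining (Theorem 4.1). It needs neither Gaussian data nor linear models, and the algorithm does not know the noise rates. For two separated classes with flipping probabilities at most $p$, the final error is $\tilde O\big(D/((1-2p)^2n)\big)$ times a geometric factor, where $D$ is the complexity of the model class. Section 5 gives the consequence for label differential privacy (DP).

**(b)** We analyze the original, undithered rule. It converges in the model of Das et al. under arbitrary bounded noise (Theorem 4.5). Under our general assumptions it can stall forever (Proposition 4.6).

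**(c)** In the statistical query model, we prove an exponential separation between consensus-based and full retraining (Theorem 4.7). We also show that our requirement on the initial model cannot be relaxed (Theorem 4.8).

## 2. Related Work

**Retraining.** The closest work after Das et al. (2025) is that of Javanmard et al. (2025). They use approximate message passing to find the best combination of predicted and given labels, and they treat a smoothed consensus rule with memory corrections. Their results are asymptotic and concern binary linear models, Gaussian features and uniform noise. Takanami et al. (2025) study self-distillation in a noisy Gaussian mixture.

**Sample selection.** Keeping the samples with small loss is an old idea (Kumar et al., 2010; Shen and Sanghavi, 2019). Such alternating schemes are known to decrease a truncated loss (Collobert et al., 2006; Meng et al., 2017). Refitting on sampled predictions that pass a check is a form of EM (Dayan and Hinton, 1997). The loss that arises from our dither is the symmetric loss of Ghosh et al. (2017), who prove that its *global* minimizers tolerate noise. We use these observations. What we add is a proof that the iteration does not get stuck, with a rate.

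**Expansion.** Balcan et al. (2005) and Wei et al. (2021) use connectivity of the classes to analyze co-training and self-training. Wei et al. allow general models, but their guarantees concern global minimizers of a nonconvex objective. In our procedure each round is a convex problem.

**Non-uniform noise.** Under bounded (Massart) noise, minimizing the 0–1 loss gives a $1/n$ rate (Massart and Nédélec, 2006), but this is intractable in general. The polynomial-time methods we know that reach the Bayes error in high dimension concern halfspaces under log-concave or similar distributions (Awasthi et al., 2015; Diakonikolas et al., 2020; Zhang and Li, 2021). Diakonikolas et al. (2020) show that stationary points of a sigmoid loss are accurate in that setting. Our progress lemma is related, with isoperimetry replacing their two-dimensional geometry.

Without distributional assumptions there are statistical query barriers, both to reaching the Bayes error (Nasser and Tiegel, 2022) and to the $1/n$ rate under uniform noise (Diakonikolas et al., 2023). Our lower bounds use the hidden-direction method of Diakonikolas et al. (2017). Theorem 4.8 is close in spirit to the lower bound for biased halfspaces of Diakonikolas et al. (2022).

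## 3. Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm. For $v\in\mathbb R^K$ we put $\|v\|=\max_kv_k-\min_kv_k$. The letters $C,c$ denote positive absolute constants, $\tilde O$ hides logarithmic factors, and $P_n$ is the average over a sample of size $n\ge3$. We make the usual measurability assumptions.

A model is a map $f:\mathbb R^d\to\mathbb R^K$, with softmax probabilities $q_k^f(x)$ and loss $\ell_f(x,k)=-\log q^f_k(x)$. When $K=2$, the labels are $\pm1$ and we identify $f$ with the difference of its two logits. Then $q_k^f=\sigma(kf)$, where $\sigma(z)=1/(1+e^{-z})$.

For a class $\mathcal F$, draw $2n$ independent feature vectors. Let $N(\rho)$ be the least size of a subset of $\mathcal F$ that approximates every $f\in\mathcal F$ within $\rho$, in $\|\cdot\|$, at all these points. The **complexity** of $\mathcal F$ is
$$D(\rho)=\log\big(n\,\mathbb E N(\rho)\big).$$
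It is $\tilde O(Kd)$ for bounded linear models. For balls in the Hilbert space of a bounded kernel, it has a bound that does not involve $d$ (Zhang, 2002).

**Definition 3.1 (Cheeger constant).** A distribution has Cheeger constant at least $h$ if
$$h\,\mathbb E|g-\mathbb Eg|\le\mathbb E|\nabla g|$$
for all bounded, locally Lipschitz $g$. Here $|\nabla g|$ is the local Lipschitz constant.

We use three standard facts.

- A standard Gaussian conditioned on a convex set has $h\ge c$, because it is a 1-Lipschitz image of the Gaussian (Caffarelli, 2000).
- An $a$-Lipschitz map divides $h$ by at most $a$. In particular, data produced by a Lipschitz generator from Gaussian noise are covered.
- Multiplying the density by a function between two positive constants changes $h$ by at most a constant factor.

**Definition 3.2 (Statistical queries; Kearns, 1998).** A query of tolerance $t$ is a function $g(x,\hat y)\in[-1,1]$. It is answered by an adversarially chosen number within $t$ of $\mathbb Eg$.

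This is the usual abstraction of training with averaged losses and gradients. Tolerance $t$ corresponds to about $t^{-2}$ samples.

## 4. Consensus-Based Retraining under Non-Uniform Noise: Convergence Analysis

**Problem setting:** A feature vector $x\in\mathbb R^d$ has a true label $y=y(x)\in[K]$. We observe $n$ independent pairs $(x_i,\hat y_i)$, where
$$\hat y=\begin{cases}y&\text{with probability }\beta(x),\\ \text{a uniform element of }[K]&\text{otherwise.}\end{cases}\tag{4.1}$$
The function $\beta$ is unknown and arbitrary, subject to $0<\eta\le\beta(x)\le\bar\eta\le1$. The Bayes classifier is $y(x)$. For $K=2$ this is general Massart noise, with flipping probability $(1-\beta(x))/2$. Das et al. take $\beta\equiv1-2p$.

Put $r_f(x)=1-q^f_y(x)$, and define
$$\mathsf{err}(f)=\mathbb E\,r_f(x),\qquad R(f)=\mathbb E\,\beta(x)r_f(x).$$
A label drawn from the softmax of $f$ is wrong with probability $\mathsf{err}(f)$, and its excess risk on the noisy labels is $R(f)$. The most likely label is wrong with probability at most $2\,\mathsf{err}(f)$.

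**The algorithm:** Draw thresholds $\tau_1,\dots,\tau_n$ once, independently from the exponential distribution with mean 1. The consensus set of a model is
$$S(f)=\{i:\ell_f(x_i,\hat y_i)\le\tau_i\}.$$
Starting from $f_0\in\mathcal F$, repeat two steps.

1. Choose $f_{t+1}\in\mathcal F$ whose total loss on $S(f_t)$ is within 1 of the infimum over $\mathcal F$.
2. If this improves on the total loss of $f_t$ on $S(f_t)$ by less than 1, stop and return $f_t$.

A fixed model keeps sample $i$ with probability $q^f_{\hat y_i}(x_i)$. This is the probability that a hard label drawn from the model matches the given one. For $K=2$, the set $S(f)$ is exactly $\{i:\hat y_i=\mathrm{sign}(f(x_i)+g_i)\}$ for independent logistic variables $g_i$. The binary rule of Das et al. is the choice $\tau_i\equiv\log2$.

### 4.1. Retraining with Dither

We make three assumptions.

**(A1) Connected clusters.** There are disjoint sets $A_1,\dots,A_J$, each contained in one class, such that the law of $x$ given $A_j$ has Cheeger constant at least $h$. Their masses are $\pi_j\ge\pi_{\min}>0$. The remaining mass is $\zeta=1-\sum_j\pi_j$.

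**(A2) Model class.** The class $\mathcal F$ is convex. Its members are locally Lipschitz, with local constant at most $L$ on the clusters. Some $f^*\in\mathcal F$ has margin $m(x)=f^*_y(x)-\max_{k\ne y}f_k^*(x)\ge0$ almost surely, and $m\ge M\ge1$ on the clusters.

**(A3) Initial model.** For some $\theta\in(0,1]$,
$$R(f_0)\le(1-\theta)\,\omega,\qquad\text{where }\omega=\min_j\mathbb E\big[\beta(x)\mathbf 1_{A_j}(x)\big].$$

Here $\omega$ is the least cost of mislabeling a whole cluster. If there are two classes and each is a cluster, (A3) says that $f_0$ beats both constant classifiers on the noisy labels.

Define
$$H=1+\frac{L}{hM},\qquad I=\frac{\eta^2}{\eta+1/K},\qquad\kappa=\frac{\theta\eta}{2\bar\eta},\qquad\lambda=K\,\mathbb Ee^{-m(x)/2}.$$
Let $B\ge\log(Kn)$ satisfy $\mathbb P(\|f^*(x)\|>B)\le n^{-2}$.

**Theorem 4.1 (Convergence of consensus-based retraining).** *There are absolute constants $c_0,C_0$ with the following property. Assume (A1) and (A2). Put $\rho=c_0\kappa I/(\eta HB)$, $D=D(\rho)$, and*
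$$\delta=C_0\left(\zeta+\frac{H\lambda}{\eta}+\frac{H^2B^2D}{I\,n}\right).$$
*Suppose that $\delta\le\kappa^2\pi_{\min}$. With probability at least $1-C/n$, the following hold for every $f_0\in\mathcal F$ satisfying (A3).*

1. *The algorithm stops within $2n+1$ rounds, and its output has $\mathsf{err}\le\delta$.*
2. *We have $\mathsf{err}(f_t)\le\delta$ already for some $t\le C\,\dfrac{\bar\eta H^2B^2\log n}{\theta\kappa^2I}$.*

Appendix A contains the proof. Since the statement is uniform in $f_0$, the initial model may be trained on the same data.

**Technical challenges:** Each consensus set depends, discontinuously, on all the data through all earlier rounds. The iteration is also a local search on a nonconvex objective. We handle both difficulties by showing that *every* inaccurate model that has not abandoned a cluster makes progress.

The dither turns the expected progress toward $f^*$ into a sum over pairs of labels, in which the uniform noise cancels by antisymmetry. What remains is bounded below in terms of the model's uncertainty $r_f(1-r_f)$. Isoperimetry then shows that a model cannot be partly wrong on a cluster without being uncertain on it. Finally, the variance of the progress shrinks along with the error, which gives the $1/n$ rate.

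**Remark 4.2 (The rate).** If $\zeta=0$ and $M\ge2\log(Kn)$, then $\lambda\le1/n$ and $\delta\le CH^2B^2D/(In)$. For $K=2$ we have $I\asymp\eta^2$. For a parametric class, this is the rate that Massart and Nédélec (2006) obtain by minimizing the 0–1 loss, up to $H^2B^2$ and logarithms.

**Remark 4.3 (Classes may touch).** One can form the clusters by removing a thin strip around the true boundary. Multiplying all models by a large number leaves $H$ unchanged and sends $\lambda$ to zero, provided that $m>0$ almost surely. With enough samples, $\delta$ is then of the order of the mass of the strip. Appendix E works out an example.

For linear models through the origin, no initial training is needed.

**Corollary 4.4 (Learning from scratch).** *Let $K=2$. Suppose that a unit vector $w^*$ satisfies $y\langle w^*,x\rangle\ge\gamma$ almost surely, and $|\langle w^*,x\rangle|\le\bar\gamma$ with probability at least $1-n^{-2}$. Suppose that the law of $yx$ has Cheeger constant at least $h$, and let $\Gamma=(\mathbb E|x|^d)^{1/d}$. Take*
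$$\mathcal F=\{\langle w,\cdot\rangle:|w|\le2\log(2n)/\gamma\},$$
*and start from any $f_0$ with $R(f_0)\le R(0)$, for example $f_0=0$. Then the conclusions of Theorem 4.1 hold with $\theta=1/2$ and*
$$\delta=\tilde O\left(\Big(1+\frac1{h\gamma}\Big)^2\frac{\bar\gamma^2}{\gamma^2}\cdot\frac{d}{\eta^2n}\right),$$
*provided that $\delta\le(\eta/4\bar\eta)^2$. The dependence on $\Gamma$ is logarithmic.*

Appendix B contains the proof.

### 4.2. Retraining without Dither

Now take $K=2$ and $\tau_i\equiv\log2$. The data model of Das et al. is
$$x=y(1+u)\mu+\Sigma^{1/2}z.\tag{4.2}$$
Here $y,u,z$ are independent, $u\ge0$ has sub-gaussian norm at most 1, $z$ is standard Gaussian, and $\Sigma\mu=0$. Put $\gamma=|\mu|$, and let $s_{\max}^2$ be the largest eigenvalue of $\Sigma$. In this model the Gaussian component does the work of the dither.

Let $T(f)=\mathbb E\min\{\ell_f(x,\hat y)/\log2,\,1\}$. As the logits are scaled up, $T(f)$ tends to the test error on noisy labels.

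**Theorem 4.5 (The original rule in the Gaussian mixture model).** *Assume (4.1) and (4.2). Let $M\ge8\eta^{-1}\log n$, let $\mathcal F=\{\langle w,\cdot\rangle:|w|\le M/\gamma\}$, and put $D=Cd\log(nM(2+s_{\max}/\gamma))$. Suppose that $n\ge CD/\eta^2$ and $T(f_0)\le\mathbb P(\hat y\ne y)+\eta/4$. With probability at least $1-C/n$, the undithered algorithm stops within $n+1$ rounds, and its output satisfies*
$$\mathbb P\big(yf(x)\le0\big)\le C\Big(1+\frac{Ms_{\max}}\gamma\Big)\frac{M^2D\log n}{n}.$$

Appendix C contains the proof. Outside this model the rule can fail even from an excellent start.

**Proposition 4.6 (Dither is needed in general).** *Fix a uniform flipping probability $p\in(0,\frac12)$ and a sufficiently small $s>0$. There is a distribution on $\mathbb R$ with the following property. For large $n$ there are a class $\mathcal F$ and a model $f_0$ satisfying (A1)–(A3), with $\mathsf{err}(f_0)=O_p(s)$, such that with probability tending to 1:*

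- *the dithered algorithm returns a model with error $\tilde O_p(1/n)$;*
- *every iterate of the undithered rule, with exact minimization, misclassifies mass at least $s/3$.*

Appendix D contains the proof.

### 4.3. Lower Bounds

Once the initial model is fixed, full retraining never looks at the given labels again. Its losses and gradients are averages of functions of $x$ alone, whatever the architecture or the number of rounds. The next theorem shows how costly this can be.

**Theorem 4.7 (Consensus-based versus full retraining).** *Let $0<\varphi\le1/10$, $0<\eta\le1/3$ and $d\ge C$. There is a family of binary problems in $\mathbb R^d$, linearly separable with a margin and with $\eta\le\beta\le3\eta$, such that the following hold.*

1. *In every problem, the population version $\mathbb E[\hat yx]$ of the initial classifier of Das et al. is a positive multiple of $e_1$. Its 0–1 error is $(1+O(d^{-1/2}))\varphi/\pi$.*
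2. *Started from a multiple of this classifier, dithered consensus-based retraining reaches any error $\delta$ with $\tilde O(d^3/(\varphi^4\eta^2\delta))$ samples.*
3. *Suppose that an algorithm makes at most $e^{cd}$ queries of tolerance $e^{-cd}$, each depending only on $x$. Then on some problem its expected 0–1 error is at least $(1-Cd^{-1/2})\varphi/\pi-e^{-cd}$.*
4. *Part 3 also holds for queries that use $\hat y$, if their tolerance is $3\eta+e^{-cd}$.*

Part 4 shows that, in this model of computation, the factor $\eta^{-2}$ in the sample size is unavoidable.

**Theorem 4.8 (The condition on the initial model is sharp).** *Fix $\theta\in(0,1)$ and let $d$ be large. There is a family of binary problems with Gaussian features and $1/3\le\beta\le1$, and a class of quadratic models, satisfying (A1) and (A2), such that the following hold.*

1. *Theorem 4.1 applies with $n=\mathrm{poly}(d)$ and $\delta=O(\pi_{\min}/d)$.*
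2. *One model $f_0$ has $R(f_0)\le(1+C/d)\,\omega$ in every problem. Yet every algorithm that makes at most $e^{cd}$ queries of tolerance $e^{-cd}$ has expected 0–1 error at least $\pi_{\min}-e^{-cd}$ on some problem.*

Appendix E proves both theorems.

**Remark 4.9 (Why the lower bounds are computational).** With separated classes, the features alone can reveal the separator. In (4.2), take $|\mu|=1$, let $\Sigma$ be the projection onto $\mu^\perp$, and fix the law of $u>0$. The top principal component estimates $\pm\mu$ to any constant accuracy from $O(d)$ samples, and $O(\eta^{-2})$ labels determine the sign. The bound $n=\Omega(d/\eta^2)$ in Theorem 4.6 of Das et al. therefore cannot hold for all estimators. Its application of Fano's inequality treats the features as independent of $\mu$. We do not use it.

## 5. Label DP Training with Consensus-Based Retraining

Randomized response with privacy parameter $\epsilon$ is the noise model (4.1) with
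$$\beta\equiv\eta=\frac{e^\epsilon-1}{e^\epsilon+K-1}.$$
As Das et al. observe, retraining is post-processing and costs no privacy. Since the noise rate is known, we can obtain $f_0$ by minimizing the corrected loss of Patrini et al. (2017),
$$\tilde\ell_f(x,\hat y)=\frac1\eta\Big(\ell_f(x,\hat y)-\frac{1-\eta}K\sum_k\ell_f(x,k)\Big).$$
This loss is convex, being a log-sum-exp plus a linear function. We state the resulting guarantee for linear probing.

**Corollary 5.1 (Label DP).** *Assume (A1) with $\zeta=0$, and $|x|\le\Gamma$ almost surely. Suppose that vectors $w_k^*$ of norm at most 1 satisfy $\langle w_y^*-w_k^*,x\rangle\ge\gamma$ for all $k\ne y$. Put $L=4\log(Kn)/\gamma$, $B=L\Gamma$ and $H=1+2/(h\gamma)$. Let $\mathcal F$ consist of the linear models whose $K$ weight vectors have norm at most $L/2$. Suppose that*
$$n\ge CH^2B^2Kd\log n/(\eta\pi_{\min})^2.$$
*Then training with $\tilde\ell$, followed by dithered consensus-based retraining, is $\epsilon$-label DP. With probability at least $1-C/n$, its output satisfies*
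$$\mathsf{err}\le C\,\frac{H^2B^2Kd\log n}{I\,n}.$$

Appendix B contains the proof. For $\epsilon\le1$ we have $\eta\asymp\epsilon/K$ and $I\asymp\epsilon^2/K$. Ignoring geometric and logarithmic factors, the standard bound for the corrected loss needs $K^2/(\epsilon^2\delta^2)$ samples per parameter to reach a small error $\delta$. After retraining, $K/(\epsilon^2\delta)$ suffice. This comparison of upper bounds is consistent with the finding of Das et al. that retraining helps even after noise-robust training.

## 6. Conclusion

Dithered consensus-based retraining removes the errors of any model that beats the loss of a whole cluster, even when the labels are almost pure noise. The mechanism is connectivity within the classes. It uses the given labels in a way that efficient statistical query algorithms on the features alone cannot imitate.

The analysis has limits. It needs a convex model class, which includes kernel machines and norm-bounded two-layer networks of unbounded width, but not deep networks of fixed width. For $K>2$ the noise rate may vary with $x$, but the wrong labels must be equally likely. We have not optimized the factor $H^2B^2$, and our lower bounds apply only to statistical query algorithms.

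# Appendix

- Appendix A: Proof of Theorem 4.1
- Appendix B: Proofs of Corollaries 4.4 and 5.1
- Appendix C: Proof of Theorem 4.5
- Appendix D: Proof of Proposition 4.6
- Appendix E: Proofs of Theorems 4.7 and 4.8

## A. Proof of Theorem 4.1

The constants $C,c$ below do not depend on $c_0$ and $C_0$, which are chosen last. Put $\delta_0=\delta/C_0$ and $\bar r_j(f)=\mathbb E[r_f\mid A_j]$. Abbreviate $\ell_f(i)=\ell_f(x_i,\hat y_i)$. Define a potential and a gain by
$$\Psi(f)=\sum_i\min\{\ell_f(i),\tau_i\},\qquad G(f)=\sup_{g\in\mathcal F}\sum_{i\in S(f)}\big(\ell_f(i)-\ell_g(i)\big).$$
For any $f$ and $g$,
$$\Psi(g)\le\sum_{i\in S(f)}\ell_g(i)+\sum_{i\notin S(f)}\tau_i=\Psi(f)-\sum_{i\in S(f)}\big(\ell_f(i)-\ell_g(i)\big).\tag{A.1}$$
So a round that does not stop lowers $\Psi$ by at least $\max\{1,G(f_t)-1\}$. The algorithm can stop only if $G(f_t)<2$.

The first lemma below shows that the potential tracks $R$, which prevents the loss of a cluster. The second shows that the gain is large until the error is small.

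**Lemma A.1 (Potential).** *Let $\Psi_*=\sum_i\tau_i\mathbf 1\{\hat y_i\ne y_i\}$ and $\xi=C\eta D/(\theta In)$. With probability at least $1-C/n$, every $f\in\mathcal F$ satisfies*
$$\left|\frac{\Psi(f)-\Psi_*}n-R(f)\right|\le\frac\theta8R(f)+\xi.$$

**Lemma A.2 (Progress).** *There is an absolute constant $C_1$ such that, for each $\kappa'\in[\kappa,\frac12]$, the following holds with probability at least $1-C/n$. Every $f\in\mathcal F$ with $\max_j\bar r_j(f)\le1-\kappa'$ and $\mathsf{err}(f)\ge C_1\delta_0/\kappa'^2$ satisfies*
$$G(f)\ge2+c\,\frac{\kappa'^2I}{H^2B^2}\,n\,\mathsf{err}(f).$$

Work on the event of Lemma A.1, the events of Lemma A.2 for $\kappa'=\kappa$ and $\kappa'=\frac12$, and the event $\sum_i\tau_i\le2n$. The last one fails with probability at most $1/n$, by Chebyshev's inequality. Since $0\le\Psi\le2n$, the algorithm stops within $2n+1$ rounds.

*No cluster is lost.* We have $\omega\ge\eta\pi_{\min}$ and $\delta_0\le\theta^2\pi_{\min}/C_0$. Therefore
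$$\xi\le C\eta\delta_0/\theta\le C\theta\omega/C_0.$$
Since $\Psi(f_t)\le\Psi(f_0)$, Lemma A.1 gives, for large $C_0$,
$$R(f_t)\le\frac{(1+\theta/8)(1-\theta)\omega+2\xi}{1-\theta/8}\le\Big(1-\frac\theta2\Big)\omega.$$
It follows that for every cluster,
$$\bar\eta\,\pi_j\big(1-\bar r_j(f_t)\big)\ge\mathbb E[\beta\mathbf 1_{A_j}]-R(f_t)\ge\frac\theta2\,\eta\,\pi_j.$$
Thus $\bar r_j(f_t)\le1-\kappa$ for all $j$ and $t$.

*Part 1.* Suppose that $\mathsf{err}(f_t)>\delta$, and take $C_0\ge4C_1$. If $\mathsf{err}(f_t)\le\pi_{\min}/2$, then every $\bar r_j(f_t)\le\frac12$, and Lemma A.2 applies with $\kappa'=\frac12$. Otherwise
$$\mathsf{err}(f_t)>\pi_{\min}/2\ge\delta/(2\kappa^2)\ge C_1\delta_0/\kappa^2,$$
and it applies with $\kappa'=\kappa$. In both cases the algorithm does not stop, and
$$\Psi(f_t)-\Psi(f_{t+1})\ge1+c\,\frac{\kappa^2I}{H^2B^2}\,n\,\mathsf{err}(f_t).\tag{A.2}$$

*Part 2.* Put $V_t=\Psi(f_t)-\Psi_*+n\xi$. Lemma A.1 gives $0\le V_t\le2n(R(f_t)+\xi)\le4n$. While $\mathsf{err}(f_t)>\delta$, we therefore have $V_t\le Cn\bar\eta\,\mathsf{err}(f_t)/\theta$. Then (A.2) gives $V_t\ge1$ and
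$$V_{t+1}\le\Big(1-\frac{c\,\theta\kappa^2I}{\bar\eta H^2B^2}\Big)V_t.$$
This can last only for the stated number of rounds. ∎

It remains to prove the two lemmas.

### A.1. Two concentration bounds

If $\|f(x)-f'(x)\|\le\rho$, then $q^f_k(x)$ and $q_k^{f'}(x)$ differ by a factor of at most $e^\rho$. The same holds for sums of these probabilities, such as $1-q_k^f$ and $r_f$. We use this repeatedly.

The first bound is an offset symmetrization, in the style of Liang et al. (2015).

**Lemma A.3.** *Let $0<\alpha\le1/3$, and let $\mathcal G$ be a class of $[0,1]$-valued functions. Suppose that on $2n$ independent points there is a subfamily, of expected size at most $e^D/n$, such that each $g\in\mathcal G$ has a representative $g'$ with $|g-g'|\le\alpha g'/4$ at all these points. Then with probability at least $1-2/n$,*
$$|P_ng-\mathbb Eg|\le3\alpha\,\mathbb Eg+\frac{2D}{\alpha n}\qquad\text{for all }g\in\mathcal G.$$

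*Proof.* Fix a sign, and let $Z=n\sup_g\{\pm(P_ng-\mathbb Eg)-\alpha(P_ng+\mathbb Eg)\}$. Introduce an independent copy $z_i'$ of the sample $z_i$, and independent random signs $\mathsf s_i$. By Jensen's inequality and symmetry,
$$\mathbb Ee^{\alpha Z}\le\mathbb E\sup_g\exp\Big(\alpha\sum_i\big[\mathsf s_i(g(z_i)-g(z_i'))-\alpha(g(z_i)+g(z_i'))\big]\Big).$$
The sum can only increase if we replace $g$ by its representative and the inner $\alpha$ by $\alpha/2$. For each representative, the expectation of the exponential over the signs is then at most 1. This uses $\cosh t\le e^{t^2/2}$ and $(a-b)^2\le a+b$ for $a,b\in[0,1]$.

Hence $\mathbb Ee^{\alpha Z}\le e^D/n$, and $\mathbb P(Z>D/\alpha)\le1/n$. Taking both signs and rearranging gives the claim. ∎

The second bound concerns the labels and thresholds. Write $\mathbb E_x$ for expectation given all the features.

**Lemma A.4.** *For $f\in\mathcal F$, let $X_i(f)$ and $Y_i(f)\ge0$ be functions of $(x_i,\hat y_i,\tau_i)$, and let $v_f\ge0$ be a function of $x$. Suppose that $\|f(x_i)-f'(x_i)\|\le\rho$ implies*
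$$|X_i(f)-X_i(f')|\le Y_i(f'),\qquad v_{f'}(x_i)\le2v_f(x_i).$$
*Suppose also that, for some $a>0$, all $f$ and all integers $p\ge2$,*
$$\mathbb E_xY_i(f)\le a\rho\,v_f(x_i),\qquad\mathbb E_x\big(|X_i(f)|+Y_i(f)\big)^p\le p!\,a^pv_f(x_i).$$
*Then for $\rho\le\alpha\le\frac12$, with probability at least $1-2/n$, every $f\in\mathcal F$ satisfies*
$$\Big|\sum_i\big(X_i(f)-\mathbb E_xX_i(f)\big)\Big|\le8\alpha a\sum_iv_f(x_i)+\frac{aD}\alpha.$$

*Proof.* Condition on the features and fix a minimal $\rho$-cover on them. For $f'$ in the cover, let $W_i=\pm X_i(f')+Y_i(f')$. Expanding the exponential gives
$$\mathbb E_xe^{\alpha W_i/a}\le\exp\big(\alpha\,\mathbb E_xW_i/a+2\alpha^2v_{f'}(x_i)\big).$$
So, except with probability $e^{-D}$,
$$\sum_i(W_i-\mathbb E_xW_i)\le2\alpha a\sum_iv_{f'}(x_i)+aD/\alpha.$$
A union bound over the cover and the sign, averaged over the features, has total probability at most $2/n$.

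If $f'$ represents $f$, then $\pm X_i(f)\le W_i$ and $\mathbb E_xW_i\le\pm\mathbb E_xX_i(f)+2a\rho v_{f'}(x_i)$. Combining these inequalities proves the lemma. ∎

### A.2. Proof of Lemma A.1

Let $\nu_0=(1-\beta)/K$ and $\nu_k=\nu_0+\beta\mathbf 1\{k=y\}$, so that $\nu_k=\mathbb P(\hat y=k\mid x)$. We have $\Psi(f)-\Psi_*=\sum_i(Z_i^+-Z_i^-)$, where
$$Z_i^+=\min\{\ell_f(i),\tau_i\}\mathbf 1\{\hat y_i=y_i\},\qquad Z_i^-=(\tau_i-\ell_f(i))_+\mathbf 1\{\hat y_i\ne y_i\}.$$
For an exponential variable $\tau$, a number $\ell\ge0$ and an integer $p\ge1$,
$$\mathbb E(\tau-\ell)_+^p=p!\,e^{-\ell},\qquad\mathbb E\min\{\ell,\tau\}^p=\int_0^\ell pt^{p-1}e^{-t}dt\le p!\,(1-e^{-\ell}).$$
The inequality holds because a sum of $p$ exponential variables dominates one of them. It is an equality for $p=1$. Thus
$$\mathbb E_x(Z_i^+-Z_i^-)=(\nu_y-\nu_0)\,r_f(x_i)=\beta r_f(x_i).$$
Also, both $Z_i^+$ and $Z_i^-$ have $p$-th moment at most $p!\,v_f(x_i)$, where $v_f=\nu_yr_f$.

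Now perturb $f(x_i)$ by at most $\rho$. Every loss changes by at most $\rho$. The loss of the true label also changes by a *factor* of at most $e^\rho$. Indeed, it equals $\log(1+e^{-t})$ with $t=f_y-\log\sum_{k\ne y}e^{f_k}$, and the logarithm of this function of $t$ is 1-Lipschitz.

So Lemma A.4 applies to $X_i=Z_i^+-Z_i^-$, with $a=C$ and
$$Y_i(f)=2\rho Z_i^++\rho\,\mathbf 1\{\hat y_i\ne y_i,\ \tau_i\ge\ell_f(i)-\rho\}.$$
Note that $\nu_y\le\beta+1/K\le\beta\eta/I$. Taking $\alpha=c\theta I/\eta$, which exceeds $\rho$ for small $c_0$, we get
$$\Big|\frac{\Psi(f)-\Psi_*}n-P_n(\beta r_f)\Big|\le\frac\theta{32}P_n(\beta r_f)+\frac{C\eta D}{\theta In}.$$
Lemma A.3 with $\alpha=\theta/96$, applied to the functions $\beta r_f$, gives
$$|P_n(\beta r_f)-R(f)|\le\frac\theta{32}R(f)+\frac{CD}{\theta n}.$$
Since $I\le\eta$, the lemma follows. ∎

### A.3. Proof of Lemma A.2

We may assume that $\|f^*(x_i)\|\le B$ for all $i$, since this fails with probability at most $1/n$. We also have $M\le B$, because $\pi_{\min}\ge\delta>n^{-2}$.

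**Step 1: a small move toward $f^*$.** Fix a sample point and write $q_k=q_k^f(x)$. Put
$$\Delta_{kl}=(f^*_k-f_k)-(f_l^*-f_l)=f_k^*-f_l^*+\log(q_l/q_k).$$
Let $\bar\Delta_{kl}$ be $\Delta_{kl}$ clipped to $[-3B,3B]$. It is antisymmetric in $k$ and $l$.

Let $0<\alpha\le\frac12$, $s=\alpha/(9B^2)$ and $g=(1-s)f+sf^*\in\mathcal F$. Then
$$\ell_g(x,k)-\ell_f(x,k)=\log\sum_lq_le^{-s\Delta_{kl}}\le\sum_lq_l\big(e^{-s\Delta_{kl}}-1\big).$$
If $\Delta_{kl}\ge-3B$, clipping can only increase the $l$-th term. If $\Delta_{kl}<-3B$, then $q_l<e^{-2B}$, and
$$q_le^{-s\Delta_{kl}}\le q_l^{1-s}e^{sB}\le e^{-B}\le1/(Kn).$$
Using $e^{-z}-1\le-z+z^2$ for $|z|\le1$, we obtain
$$\ell_f(x,k)-\ell_g(x,k)\ge s\,\Phi_f(x,k)-\frac1n,\qquad\Phi_f(x,k):=\sum_{l\ne k}q_l(\bar\Delta_{kl}-\alpha).$$
Hence, for any choice of the thresholds,
$$G(f)\ge\frac\alpha{9B^2}\sum_iX_i(f)-1,\qquad X_i(f):=\mathbf 1\{i\in S(f)\}\,\Phi_f(x_i,\hat y_i).\tag{A.3}$$

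**Step 2: the noise cancels.** A sample with given label $k$ is kept with probability $q_k$. By antisymmetry, $\sum_{k,l}q_kq_l\bar\Delta_{kl}=0$. So, now writing $v_f=\sum_k\nu_kq_k(1-q_k)$,
$$\mathbb E_xX_i(f)=\sum_k\nu_kq_k\Phi_f(x_i,k)=\beta q_y\sum_{l\ne y}q_l\bar\Delta_{yl}-\alpha v_f.$$
Since $m\le B$, we have $\bar\Delta_{yl}\ge m+\log q_l$ for $l\ne y$.

Let $b(x)=\min\{Ke^{-m(x)/2},\log K\}$. We have $q(m/2+\log q)\ge-e^{-m/2}$ for all $q>0$, and $\sum_{l\ne y}q_l\log q_l\ge-\log K$. Together these give
$$\sum_{l\ne y}q_l\bar\Delta_{yl}\ge\frac m2\,r_f-b.$$
Put $u_f=\beta m\,r_f(1-r_f)$. Then
$$\mathbb E_xX_i(f)\ge\big(\tfrac12u_f-b-\alpha v_f\big)(x_i).\tag{A.4}$$
Moreover, $\sum_kq_k(1-q_k)\le2r_f$, and $b\ge\frac14$ wherever $m<1$. Therefore
$$v_f\le\beta r_f(1-r_f)+\frac{2r_f}K\le u_f+b+\frac{2r_f}K.\tag{A.5}$$

**Step 3: uniformity in $f$.** We have $|\Phi_f(x,k)|\le4B(1-q_k)$. Perturbing $f(x_i)$ by $\rho$ changes $\Phi_f(x_i,k)$ by at most $C\rho B(1-q_k)$. It changes membership in $S(f)$ only if $|\tau_i-\ell_f(i)|\le\rho$. Given $x_i$ and $\hat y_i$, this event has probability at most $3\rho q_{\hat y_i}$.

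So Lemma A.4 applies with $a=CB$ and
$$Y_i(f)=CB(1-q_{\hat y_i})\Big(\rho\,\mathbf 1\{\tau_i\ge\ell_f(i)\}+\mathbf 1\{|\tau_i-\ell_f(i)|\le\rho\}\Big).$$
The moment condition holds because $|X_i|+Y_i\le CB(1-q_{\hat y_i})\mathbf 1\{\tau_i\ge\ell_f(i)-\rho\}$.

Choose
$$\alpha=c\,\frac{\kappa'I}{\eta H}\le c\min\Big\{1,\frac{K\eta\kappa'}H\Big\}.$$
Apply Lemma A.4 with parameter $\alpha/B$, which exceeds $\rho$ for small $c_0$. Together with (A.4) and (A.5), it gives, for all $f$,
$$\frac1n\sum_iX_i(f)\ge P_n\Big(\frac{u_f}4-2b-\frac{C\alpha}Kr_f\Big)-\frac{CB^2D}{\alpha n}.$$

Let $A=\bigcup_jA_j$ and $U(f)=\mathbb E[r_f(1-r_f)\mathbf 1_A]$. We have $u_f\ge\eta Mr_f(1-r_f)\mathbf 1_A$. Apply Lemma A.3, with parameter $1/6$, to the functions $r_f(1-r_f)\mathbf 1_A$, to the functions $r_f$, and to $b/B$. Using $M\le B$ and $\mathbb Eb\le\lambda$, we get
$$\frac1n\sum_iX_i(f)\ge\frac{\eta M}8U(f)-\frac{C\alpha}K\mathsf{err}(f)-4\lambda-\frac{CB^2D}{\alpha n}.\tag{A.6}$$

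**Step 4: error forces uncertainty.** Let $k$ be the label of $A_j$. Put $r=1-q_k^f$, and let $\mathbb E_j$ denote expectation given $A_j$. We have $r=\sigma(-t)$ with $t=f_k-\log\sum_{l\ne k}e^{f_l}$. Hence $|\nabla r|\le Lr(1-r)$ on $A_j$. By (A1),
$$\mathrm{Var}_j(r)=\mathbb E_j\big[(r-\bar r_j)(r-\tfrac12)\big]\le\tfrac12\mathbb E_j|r-\bar r_j|\le\frac L{2h}\,\mathbb E_j[r(1-r)].$$
Since $1+L/h\le MH$,
$$\bar r_j(1-\bar r_j)=\mathbb E_j[r(1-r)]+\mathrm{Var}_j(r)\le MH\,\mathbb E_j[r(1-r)].$$
Now use $1-\bar r_j\ge\kappa'$ and sum over the clusters with weights $\pi_j$. This gives
$$M\,U(f)\ge\frac{\kappa'}H\big(\mathsf{err}(f)-\zeta\big).$$

**Step 5: conclusion.** Substitute this into (A.6). If the constant in $\alpha$ is small enough, then $C\alpha/K\le\eta\kappa'/(16H)$. Hence
$$\frac1n\sum_iX_i(f)\ge\frac{\eta\kappa'}{16H}\Big(\mathsf{err}(f)-\frac{C\delta_0}{\kappa'^2}\Big)\ge\frac{\eta\kappa'}{32H}\,\mathsf{err}(f)$$
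when $C_1$ is large. By (A.3),
$$G(f)\ge c\,\frac{\kappa'^2I}{H^2B^2}\,n\,\mathsf{err}(f)-1.$$
The first term is at least $cC_1D$, which is at least 6 for large $C_1$. Halving $c$ proves the lemma. ∎

## B. Proofs of Corollaries 4.4 and 5.1

**Corollary 4.4.** Replace $(x,\hat y)$ by $(yx,y\hat y)$. For linear models this preserves every loss, and hence the algorithm, $\mathsf{err}$ and $R$. The new problem has true label $+1$ everywhere and a single cluster of mass 1. Its noise function is $\mathbb E[\beta(x)\mid yx]\in[\eta,\bar\eta]$.

Since $\omega=\mathbb E\beta=2R(0)$, (A3) holds with $\theta=\frac12$. Take $M=2\log(2n)$, $L=M/\gamma$ and $f^*=L\langle w^*,\cdot\rangle$. Then $\lambda\le1/n$, $B=M\bar\gamma/\gamma$ and $H=1+1/(h\gamma)$.

A volumetric net gives $N(\rho)\le(1+2L\max_i|x_i|/\rho)^d$. So $\mathbb EN(\rho)\le2n(1+2L\Gamma/\rho)^d$, and $D=\tilde O(d)$. Theorem 4.1 now applies. ∎

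**Corollary 5.1.** Take $M=2\log(Kn)$ and $f^*_k=(L/2)\langle w_k^*,\cdot\rangle$. Then (A2) holds and $\lambda\le1/n$. Every model satisfies $\|f(x)\|\le B$. The class has a $\rho$-cover of size $(1+2B/\rho)^{Kd}$ on the whole support. The assumption on $n$ therefore gives $D\le CKd\log n$.

The corrected loss has conditional mean $\ell_f(x,y)$. It is bounded by $CB/\eta$ and is $(2/\eta)$-Lipschitz in $f(x)$. Also $r_f\le\ell_f(x,y)$ and $\ell_{f^*}(x,y)\le1/n$. Hoeffding's inequality on a $1/n$-cover gives, with probability at least $1-1/n$,
$$\mathsf{err}(f_0)\le\frac1n+\frac{CB}\eta\sqrt{\frac{Kd\log n}n}\le\frac{\pi_{\min}}2.$$
So (A3) holds with $\theta=\frac12$, and $\kappa=\frac14$. Since $I\ge2\eta^2/3$, the assumption on $n$ also gives $\delta\le\pi_{\min}/16$. Theorem 4.1 yields the error bound. Privacy follows by post-processing. ∎

## C. Proof of Theorem 4.5

Reflect the data as in Appendix B, so that $y=1$. Take $f^*=M\langle\mu,\cdot\rangle/\gamma^2$, whose margin is $m=M(1+u)$. With $B=CM\sqrt{\log n}$, we have $\mathbb P(m>B)\le n^{-2}$. Inequalities (A.1) and (A.3) hold for any thresholds. In particular, $\Psi\le n\log2$ bounds the number of rounds.

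On $2n$ points, take a $(c/B)$-cover as in Appendix B. Split its cells according to the pattern of the indicators $\mathbf 1\{\hat y_if(x_i)\ge0\}$, and choose one model from each piece. By Sauer's lemma there are at most $(2n+1)^{d+1}$ patterns. The expected size of the resulting family is at most $e^D/n$. We use this family in Lemma A.3.

**The iterates stay aligned with $\mu$.** For $K=2$, the logarithm of the loss is 1-Lipschitz in $f(x)$. So Lemma A.3 with parameter $c\eta$ shows that
$$\big|\Psi(f)/(n\log2)-T(f)\big|\le\eta/10\qquad\text{for all }f.$$
Since $\Psi$ decreases, $T(f_t)<\mathbb P(\hat y\ne y)+\eta/2$. On the other hand,
$$T(f)\ge\mathbb P(\hat yf\le0)\ge\mathbb P(\hat y\ne y)+\eta\,\mathbb P(f\le0).$$
Hence $\mathbb P(f_t\le0)<\frac12$, which forces the weight vector of $f_t$ to satisfy $\langle w,\mu\rangle>0$.

Fix any model $f$ with this property. Given $u$, the variable $f(x)$ is Gaussian with positive mean and standard deviation $s\le Ms_{\max}/\gamma$. Put $U=\mathbb E\sigma(-|f|)$.

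**Progress.** Use (A.3) with $\alpha=\frac12$. Let $\bar\Delta$ be $f^*-f$ clipped to $[-3B,3B]$. Then
$$X=\mathbf 1\{\hat yf\ge0\}\,\sigma(-\hat yf)\,(\hat y\bar\Delta-\tfrac12).$$
On $\{m\le B\}$, we have $\bar\Delta\ge m-f$ when $f>0$, and $\bar\Delta\le m+|f|$ when $f<0$. So on this event,
$$\mathbb E[X\mid x]\ge\sigma(-|f|)\Big(\frac m2(\mathrm{sign}f+\eta)-|f|-\frac12\Big).$$
Both $m$ and the event $\{m\le B\}$ depend only on $u$. A Gaussian with positive mean has larger density at $t$ than at $-t$ for $t>0$. Therefore $\mathbb E[\sigma(-|f|)\,\mathrm{sign}f\mid u]\ge0$.

We also have $\eta m/2\ge4\log n$ and $|f|\sigma(-|f|)\le2\log n\cdot\sigma(-|f|)+1/n$. Since $|X|\le4B$ everywhere,
$$\mathbb EX\ge U-CB/n.$$

Write $X=8Bg^+-(4B+\frac12)g^-$, where
$$g^-=\mathbf 1\{\hat yf\ge0\}\sigma(-\hat yf),\qquad g^+=g^-\cdot\frac{\hat y\bar\Delta+4B}{8B}.$$
Both functions lie in $[0,1]$ and have mean at most $U$. Within a piece of the cover they vary by a factor $1+O(c/B)$. Lemma A.3, with parameter a small multiple of $1/B$, gives
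$$P_nX\ge U/2-CB^2D/n$$
uniformly in $f$. The output has $G(f)<2$, so (A.3) yields $U\le CB^2D/n$.

**From uncertainty to error.** If $s=0$, the error is zero. Otherwise let $Z$ be standard normal. Log-concavity of the Gaussian distribution function, together with the positive mean, gives
$$\mathbb P(f\le-1\mid u)\le\mathbb P(|Z|\ge1/s)\,\mathbb P(f\le0\mid u).$$
Hence $\mathbb P(f\le0)\le C(1+s)\,\mathbb P(-1<f\le0)\le C(1+s)U$. ∎

## D. Proof of Proposition 4.6

Let $a=2(1-p)/p$ and $s\le1/(4a)$. Give each class mass $\frac12$. The negative class is uniform on $[-2,-1]$. The positive class has density proportional to $a$ on $[1,1+s]$ and to 1 on $[1+s,3]$. The interval $[1,1+s]$ has mass between $s/3$ and $as/2$.

Let $L=2\log(2n)$ and $\mathcal F=\{x\mapsto L(x-b):|b|\le3\}$. Start at $b_0=1+s$. For large $n$, the assumptions hold with $f^*(x)=Lx$, $M=L$, $B=3L$, $\zeta=0$ and $\theta=\frac12$. The constant $h$ depends only on $p$, and $D=O_p(\log n)$. Theorem 4.1 gives the first claim.

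For the undithered rule, suppose that $b_t\ge b_0$. The loss on the consensus set is convex in $b$. Its derivative at $b_0$, divided by $L$, is at most
$$-\sum_{x_i\in[1,b_0],\ \hat y_i=-1}\sigma\big(L(x_i-b_0)\big)+\sum_{x_i\ge b_0,\ \hat y_i=1}\sigma\big(-L(x_i-b_0)\big).$$
This bound does not depend on $t$. Let $a_0\ge1/5$ be the density on $[b_0,3]$. When $Ls\ge1$, the expectation of the bound is at most
$$\frac{na_0(1-p)}L\Big(\log2-2\int_0^1\sigma(-z)\,dz\Big)\le-\frac{cn}L.$$
By Hoeffding's inequality, the bound is negative with probability at least $1-e^{-cn/L^2}$. On that event $b_t\ge b_0$ for all $t$, by induction. So $[1,1+s)$ is always misclassified. ∎

## E. Proofs of Theorems 4.7 and 4.8

Both proofs hide a thin slab by removing its low frequencies.

**Lemma E.1.** *There is an even integrable function $\psi$ such that $\psi=1$ on $[-1,1]$, $|\psi|\le\frac14$ elsewhere, and $\hat\psi$ vanishes on some interval $[-a,a]$.*

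*Proof.* Take a real even Schwartz function $k$ with $\hat k=1$ on $[-1,1]$. Put $k_a(t)=ak(at)$, where $2a\|k\|_\infty\le\frac15$. Convolution with $k_a$, followed by restriction to $[-1,1]$, has norm at most $\frac15$ on the bounded functions supported in $[-1,1]$.

A Neumann series therefore gives an even function $g$, supported in $[-1,1]$, with $\|g\|_\infty\le\frac54$ and $g-k_a*g=1$ on $[-1,1]$. Set $\psi=g-k_a*g$. Outside the interval, $|\psi|\le\frac15\cdot\frac54=\frac14$. Finally, $\hat\psi=\hat g\,(1-\hat k_a)$ vanishes on $[-a,a]$. ∎

Let $\gamma=\varphi/\sqrt d$. For $v$ uniform on the unit sphere of $e_1^\perp$, put
$$w=\cos\varphi\,e_1+\sin\varphi\,v,\qquad\chi_w(x)=\psi(\langle w,x\rangle/\gamma).$$
Let $\mathbb E_0$ denote expectation over a standard Gaussian $x$.

**Lemma E.2.** *There is $c_1>0$ such that the following hold for $d\ge C$. First, $|\mathbb E_0\chi_w|\le e^{-c_1d}$. Second, for every $g:\mathbb R^d\to[-1,1]$,*
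$$\mathbb P_v\big(|\mathbb E_0[g\chi_w]|>e^{-c_1d}\big)\le e^{-d/10}.$$

*Proof.* Fourier inversion gives $|\mathbb E_0\chi_w|\le C\gamma\int_{|t|\ge a/\gamma}e^{-t^2/2}dt$, which proves the first claim.

If $|\langle v,v'\rangle|\le\frac12$, then $1-|\langle w,w'\rangle|\ge\varphi^2/3$. Fourier inversion in two dimensions then gives
$$|\mathbb E_0[\chi_w\chi_{w'}]|\le C\gamma^2\int_{t\in\mathbb R^2,\ |t|\ge a/\gamma}e^{-\varphi^2|t|^2/6}\,dt\le Ce^{-a^2d/6}.$$
Choose $c_1\le1/100$ so that this is at most $\varepsilon^2/2$ for large $d$, where $\varepsilon=e^{-c_1d}$.

Call $v$ bad if $|\mathbb E_0[g\chi_w]|>\varepsilon$. Suppose that $N$ bad vectors have pairwise inner products at most $\frac12$ in absolute value. Cauchy–Schwarz, applied to $g$ and a signed sum of their functions $\chi_w$, gives $N^2\varepsilon^2\le N+N^2\varepsilon^2/2$. So $N\le2/\varepsilon^2$.

For a maximal such family, the sets $\{v:|\langle v,v_i\rangle|>\frac12\}$ cover all bad vectors. Each has measure at most $2e^{-(d-1)/8}$ (Ball, 1997, Lemma 2.2). A union bound finishes the proof. ∎

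### E.1. Proof of Theorem 4.7

In the problem indexed by $w$, the features have density $(1-\chi_w)/(1-\mathbb E_0\chi_w)$ relative to the Gaussian, and $y=\mathrm{sign}\langle w,x\rangle$. There is no mass on $\{|\langle w,x\rangle|\le\gamma\}$. The total variation distance to the Gaussian is at most $C\gamma$, because $\psi$ is integrable.

Let $w^\perp=\sin\varphi\,e_1-\cos\varphi\,v$, so that $e_1=\cos\varphi\,w+\sin\varphi\,w^\perp$. Set
$$\beta(x)=2\eta\big(1+a'y\,\mathrm{sign}\langle w^\perp,x\rangle\big),\qquad a'=\sqrt{\pi/2}\,\tan\varphi\;\mathbb E|\langle w,x\rangle|\le\tfrac12.$$

*Part 1.* The coordinates orthogonal to $w$ are standard Gaussian and independent of $\langle w,x\rangle$. Hence
$$\mathbb E[\hat yx]=2\eta\big(\mathbb E|\langle w,x\rangle|\,w+a'\sqrt{2/\pi}\,w^\perp\big),$$
which is a positive multiple of $e_1$. Under the Gaussian, $\mathrm{sign}(x_1)$ has error $\varphi/\pi$. Its true error differs from this by at most $C\gamma$.

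*Part 2.* The law of $yx$ is a bounded perturbation of a Gaussian conditioned on a halfspace, so $h\ge c$. Let $L=2\log(2n)/\gamma$ and $f_0(x)=Lx_1$. Then
$$\mathsf{err}(f_0)\le\mathbb P(yx_1\le0)+\mathbb Ee^{-L|x_1|}\le\varphi/\pi+C\gamma\le\tfrac13.$$
So $R(f_0)\le\eta=R(0)$. Apply Corollary 4.4 with $\bar\gamma=C\sqrt{\log n}$ and $\Gamma\le C\sqrt d$.

*Parts 3 and 4.* Write a query as $g_0(x)+\hat yg_1(x)$, with $|g_0|,|g_1|\le1$. The second term is absent in part 3. In part 4 its mean is at most $3\eta$ in absolute value. For the first term,
$$|\mathbb Eg_0-\mathbb E_0g_0|\le2\big(|\mathbb E_0\chi_w|+|\mathbb E_0[g_0\chi_w]|\big).$$
Let the oracle answer $\mathbb E_0g_0$ whenever this is allowed.

Fix the algorithm's random bits, and consider the run in which it always receives these answers. The queries and the output of this run do not depend on $v$. For small $c$, Lemma E.2 and a union bound show that it is the actual run, except with probability $e^{-cd}$ over $v$.

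By the symmetry $v\mapsto-v$, for each $x$ with $x_1\ne0$ we have $\mathrm{sign}\langle w,x\rangle=\mathrm{sign}(x_1)$ with probability at least $\frac12$. So under the Gaussian, no fixed classifier has average error below that of $\mathrm{sign}(x_1)$, which is $\varphi/\pi$. The algorithm's error, averaged over $v$, is therefore at least $\varphi/\pi-C\gamma-e^{-cd}$. ∎

### E.2. Proof of Theorem 4.8

Take $\varphi=1/10$ and standard Gaussian features. Let $y=-1$ on the slab $\{|\langle w,x\rangle|\le\gamma\}$, and $y=1$ elsewhere. Define the noise by
$$\mathbb E[\hat y\mid x]=\tfrac23\big(1-2\chi_w(x)\big).$$
Then $\beta=\frac23$ on the slab, and $\frac13\le\beta\le1$ outside it.

*Part 1.* Put $\Lambda=d^5$. Let $\mathcal F$ consist of the functions $x^{\mathsf T}Qx+b$, where $|b|$ and the operator norm of $Q$ are at most $\Lambda$. Take $f^*=\Lambda(\langle w,x\rangle^2-\gamma^2)$. The clusters are the intersections of the ball $\{|x|\le2\sqrt d\}$ with the three sets
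$$\{|\langle w,x\rangle|\le\gamma(1-1/d)\},\qquad\{\pm\langle w,x\rangle\ge\gamma(1+1/d)\}.$$
They are convex, so $h\ge c$. We have $\pi_{\min}\asymp\gamma$ and $\zeta\le C\gamma/d$.

We may take $M=\Lambda\gamma^2/d$ and $L=C\Lambda\sqrt d$, so $H\le Cd^{5/2}$. The inequality $|t^2-\gamma^2|\ge\gamma\big||t|-\gamma\big|$ gives $\lambda\le C/(\Lambda\gamma)$, and so $H\lambda\le Cd^{-2}$. Finally, $B=C\Lambda\log n$ and $D=\tilde O(d^2)$. Hence $\delta=O(\pi_{\min}/d)$ for some $n=\mathrm{poly}(d)$, and $\delta\le\kappa^2\pi_{\min}$ for large $d$.

*Part 2.* The slab has mass at most $(1+C/d)\pi_{\min}$, and $\omega=\frac23\pi_{\min}$. So the constant model $f_0\equiv\Lambda$ has $R(f_0)\le(1+C/d)\,\omega$.

Answer each query $g_0+\hat yg_1$ by $\mathbb E_0[g_0+\frac23g_1]$ whenever this is allowed. The error of this answer is $\frac43|\mathbb E_0[g_1\chi_w]|$. As in Appendix E.1, except with exponentially small probability, the output equals a classifier that does not depend on $v$.

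Suppose that the projection of $x$ onto $e_1^\perp$ has norm at least $\sqrt d/2$, which fails with exponentially small probability. Then $\langle v,x\rangle$ has density at most $C$. So $x$ lies in the slab with probability at most $C\gamma<\frac12$ over $v$, and the best fixed prediction at $x$ is $+1$. The average error is therefore at least the mass of the slab minus $e^{-cd}$, which is at least $\pi_{\min}-e^{-cd}$. ∎
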